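\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\RR}{\mathbb R}
\newcommand{\DD}{\mathcal D}
\newcommand{\OO}{\mathcal O}
\newcommand{\NN}{\mathcal N}
\newcommand{\up}{\uparrow}
\newcommand{\dn}{\downarrow}
\newcommand{\Ts}{T_{\mathrm s}}
\newcommand{\TW}{T_{\mathrm W}}
\newcommand{\Exc}{E_{\mathrm{xc}}}
\newcommand{\dua}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}

\title{An exact semilocal density functional}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study which ground-state energies can be obtained from semilocal
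exchange--correlation functionals. We construct one smooth function of the two
spin densities, the scalar products of their gradients, and their Laplacians,
for which the Kohn--Sham infimum equals the exact Coulomb ground-state energy.
This holds for every particle number and every external potential in
$L^{3/2}+L^\infty$. The lower semicontinuous envelope of this meta-GGA energy
is Lieb's universal functional, and minimizing sequences recover the exact
ground-state densities. As a consequence, finite neural networks with these
seven pointwise inputs approximate the energy from above, uniformly on compact
classes of potentials, without regularization or localization. The Laplacians
cannot be omitted: the worst-case error of every generalized gradient
approximation exceeds a universal constant, already for at most two electrons.
\end{abstract}

\maketitle

\section{Introduction}

Kohn--Sham density-functional theory (DFT) reduces the electronic ground-state
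problem to the knowledge of one functional, the exchange--correlation energy
$\Exc$. Its approximations are ordered by Jacob's ladder \cite{PS,review}. The
first three rungs are semilocal: they integrate a function of finitely many
quantities evaluated at a single point. A generalized gradient approximation
(GGA) uses the spin densities and their gradients. A meta-GGA also uses their
Laplacians, the orbital kinetic energy densities, or both.

The functional $\Exc$ is not semilocal. For one electron it is minus the
Hartree energy, and this cannot be reproduced for all densities in meta-GGA form
\cite{TPSS}. Nonlocality is the usual reason for climbing the ladder further.
In machine learning it motivates the passage from networks with pointwise inputs
\cite{NAS} to nonlocal architectures \cite{Skala}. There is numerical evidence,
on the other hand, that the Laplacian carries useful information
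\cite{PC,semilocal}.

Ground-state energies, however, determine a functional only up to its closed
convex hull \cite{Lieb83}. Many functionals therefore have the exact energy as
their infimum in every potential. Kvaal and Helgaker \cite{KH} call them
\emph{admissible}. The standard examples, such as the Levy--Lieb and Lieb
functionals, are nonlocal. Laestadius and Oster \cite{LO} recently proved
approximation theorems for such variational energies. They show that convex
networks for the regularized Lieb functional give the energy to any accuracy on
a compact class of potentials. Their networks take global linear functionals of
the density as inputs. They are built for a fixed particle number and are
minimized over a compact set of densities adapted to the potentials.

The aim of this paper is to determine what pointwise inputs can achieve for the
same variational energies. We show that the third rung of Jacob's ladder contains
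a functional that is admissible for all particle numbers at once, and that the
second rung contains none. To our knowledge both statements are new.

The mechanism is geometric. Two scalar fields can satisfy pointwise relations
between their gradients and Laplacians that force them to be rigid, in the way
a solid body is. Such a rigid structure can be written into any density, along a
thin curve, at an arbitrarily small cost in energy. A semilocal functional can
then check the density along the whole curve and, if the check succeeds, release
the corresponding nonlocal energy.

There are two precedents for local information having global effects. A
molecular density is analytic away from the nuclei and is therefore determined by
its restriction to any open set \cite{RM}. In homogenization, nonlocal quadratic
energies arise as limits of local ones with position-dependent coefficients
\cite{CS}. Here there is a single integrand, which is independent of position and
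sees only seven numbers.

\subsection*{Contributions}
\begin{enumerate}[label=\textup{(\roman*)}]
\item \emph{Recognition of densities.} A semilocal functional can count the
approximate copies of a prescribed density inside an arbitrary density
(Theorem~\ref{thm:recognition}). This rests on a rigidity result in $H^2$
(Proposition~\ref{prop:rigid}).
\item \emph{An exact meta-GGA.} One smooth Laplacian-level meta-GGA gives the
exact ground-state energy for all particle numbers and all potentials
(Theorem~\ref{thm:main}). Its minimizing sequences recover the exact ground-state
densities (Corollary~\ref{cor:densities}).
\item \emph{Pointwise networks.} Finite networks with seven inputs give upper
bounds on all energies and are uniformly accurate on any given compact class of
potentials (Corollary~\ref{cor:network}).
\item \emph{An error floor on the second rung.} No GGA comes within a certain
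universal constant of the exact one- and two-electron energies for all potentials
bounded by one (Theorem~\ref{thm:gga}).
\end{enumerate}

Section~\ref{sec:abstract} contains the abstract results, which involve no quantum
mechanics. Section~\ref{sec:dft} applies them to DFT and discusses their limits.
All proofs are in Section~\ref{sec:proofs}.

\section{Abstract recognition framework}\label{sec:abstract}

\subsection{Semilocal functionals}

Let $\DD$ be the set of pairs $\rho=(\rho_\up,\rho_\dn)$ of nonnegative functions
in $C_c^\infty(\RR^3)$. The mass of $\rho$ is $m(\rho)=\int(\rho_\up+\rho_\dn)$,
and $\DD_N=\{\rho\in\DD:m(\rho)=N\}$ for integers $N\ge1$. Put
\begin{align*}
 j\rho&=\bigl(\rho_\up,\ \rho_\dn,\ |\nabla\rho_\up|^2,\
 \nabla\rho_\up\cdot\nabla\rho_\dn,\ |\nabla\rho_\dn|^2\bigr)\in\RR^5,\\
 J\rho&=(j\rho,\ \Delta\rho_\up,\ \Delta\rho_\dn)\in\RR^7 .
\end{align*}
We write points of $\RR^7$ as $(j,\ell)$, with $j\in\RR^5$ and $\ell\in\RR^2$. A
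continuous $f:\RR^7\to\RR$ with $f(0)=0$ defines the \emph{semilocal functional}
\[
 L_f(\rho)=\int_{\RR^3}f(J\rho(x))\,dx,\qquad\rho\in\DD,
\]
which is invariant under the isometries of $\RR^3$.

Balls $B(x,r)$ are open, and $B_r=B(0,r)$. We use the isometry-invariant norm
$\norm\rho_{H^2}^2=\int(|\rho|^2+|\nabla\rho|^2+|\nabla^2\rho|^2)$. The integrand
\[
 f_0(j,\ell)=j_1^2+j_2^2+|\ell|^2
\]
satisfies $\norm\rho_{H^2}^2\le2L_{f_0}(\rho)$.

A \emph{correction} is a function $h(j,\ell)$ that is bounded below and is a convex
polynomial of degree at most two in $\ell$, with coefficients in
$C_c^\infty(\{j\in\RR^5:j_1,j_2>0\})$. An integrand is \emph{tame} if it is the sum
of a correction and a nonnegative multiple of $f_0$.

Let $\Omega$ be a ball. Weak convergence in $H^2(\Omega)$ implies uniform
convergence and convergence in $W^{1,4}(\Omega)$. For tame $f$, the map
$\rho\mapsto\int_\Omega f(J\rho)$ is norm continuous on $H^2(\Omega)$. It is also
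sequentially weakly lower semicontinuous, because $f$ is continuous, bounded below
and convex in $\ell$ \cite{Ioffe}. We call $\OO\subset H^2(\Omega)$ a \emph{weak
neighborhood} of $\rho$ if every sequence converging weakly to $\rho$ eventually
lies in $\OO$.

\subsection{A rigid pair of fields}\label{sec:rigid}

The model pair is
\[
 \pi(x)=(x_1,b_0(x)),\qquad b_0(x)=x_2\cos x_1+x_3\sin x_1 .
\]
It solves the system
\begin{equation}\label{eq:system}
 |\nabla a|^2=1,\qquad|\nabla b|^2-(\nabla a\cdot\nabla b)^2=1,\qquad
 \Delta a=0,\qquad\Delta b+b=0 .
\end{equation}
Moreover, the position can be read off from it. For $(a,b)=\pi$ and
$r=\nabla a\cdot\nabla b$,
\begin{equation}\label{eq:position}
 x=(a,\ b\cos a-r\sin a,\ b\sin a+r\cos a).
\end{equation}

A \emph{chart} on an open set $Z\subset\RR^5$ is a smooth map $A:Z\to\RR^2$ which,
near each point, depends only on $(j_1,j_2)$ and is a diffeomorphism in these two
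variables. Put $(a,b)=A(j\rho)$. By the chain rule, $|\nabla a|^2$,
$\nabla a\cdot\nabla b$ and $|\nabla b|^2$ are smooth functions of $j\rho$, while
$\Delta a$ and $\Delta b$ are affine in $\Delta\rho$ with coefficients that are smooth
in $j\rho$. The sum of the squares of the four residuals in \eqref{eq:system} is thus
a function $R_A\ge0$ on $Z\times\RR^2$, convex and quadratic in $\ell$. In the same way,
the right side of \eqref{eq:position} defines a smooth map $y_A:Z\to\RR^3$, and
$A=\pi\circ y_A$.

\begin{proposition}[Rigidity]\label{prop:rigid}
Let $A$ be a chart on $Z$, let $\Omega\subset\RR^3$ be open, and let
$\rho\in H^2(\Omega;\RR^2)$ satisfy $R_A(J\rho)=0$ almost everywhere on $\{j\rho\in Z\}$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Up to a null set, $\{j\rho\in Z\}$ is an open set $O$ on which $\rho$ is smooth,
$j\rho\in Z$, and $y_A(j\rho)$ is locally an isometry.
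\item Let $\rho^*\in\DD$, and let $K$ be a compact connected set near which
$j\rho^*\in Z$ and $A(j\rho^*)=\pi$. Let $g$ be an isometry with $g(K)\subset\Omega$. If
$\rho\circ g=\rho^*$ near one point of $K$, then this holds near every point of $K$.
\end{enumerate}
\end{proposition}

The regularity matters. An $H^2$ bound gives a modulus of continuity for $\rho$, so
values on a sufficiently dense curve control $\rho$ uniformly. Yet $\nabla\rho$ can be
made very large on that curve by a perturbation that is small in $H^2$.

\subsection{Counting copies of a density}\label{sec:recognition}

Call $\sigma\in\DD_N$ \emph{asymmetric} if the identity is the only isometry $g$ with
$\sigma\circ g=\sigma$. We pad $\sigma$ with a small constant background. Choose $L\ge1$
with $\supp\sigma\subset B_L$, and choose $\theta\in\DD_N$ whose two components equal the
same positive constant on $B_{10L}$. For $0<s<1$, put
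\begin{equation}\label{eq:padding}
 \bar\sigma=(1-s)\sigma+s\theta,\qquad B=B_{2L}.
\end{equation}

\begin{theorem}[Recognition]\label{thm:recognition}
Let $\sigma\in\DD_N$ be asymmetric, and let $\bar\sigma$ and $B$ be as in
\eqref{eq:padding}. Let $\OO$ be a weak neighborhood of $\bar\sigma$ in $H^2(B)$, and let
$P,\delta>0$. There are a correction $h$, vanishing where $j_3+j_5\le P^2$, and a density
$\rho^*\in\DD_N$ with the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\rho^*=\bar\sigma$ outside $B_{10L}$, $\norm{\rho^*-\bar\sigma}_{H^2}\le\delta$, and
$L_h(\rho^*)\le-1+\delta$.
\item For every $\rho\in\DD$ there are $k\ge0$ and isometries $g_1,\dots,g_k$ such that the
balls $g_i(B)$ are disjoint, $\rho\circ g_i\in\OO$, and
\[
 L_h(\rho)\ge-k-\delta\norm\rho_{H^2}^2 .
\]
\end{enumerate}
\end{theorem}

Thus $L_h$ pays about one unit on a density close to $\bar\sigma$. Up to a small error, it
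never pays more than one unit per disjoint approximate copy of $\bar\sigma$.

\section{Application to density-functional theory}\label{sec:dft}

\subsection{Universal functionals}

We consider electrons with spin. Spin densities and potentials belong to
\[
 X=(L^1\cap L^3)(\RR^3;\RR^2),\qquad X^*=(L^\infty+L^{3/2})(\RR^3;\RR^2),
\]
with pairing $\dua v\rho=\int(v_\up\rho_\up+v_\dn\rho_\dn)$. Ordinary potentials, including
those of all molecules, have $v_\up=v_\dn$. On $\bigwedge^NL^2(\RR^3;\mathbb C^2)$ let
\[
 H_N^0=-\sum_{i}\Delta_{x_i}+\sum_{i<k}\frac1{|x_i-x_k|} .
\]
Let $H_N^v$ be its form sum with the potential $v\in X^*$, and let $E_N(v)$ be the bottom of
the spectrum of $H_N^v$. The Lieb functional and the Kohn--Sham kinetic energy are
\[
 F(\rho)=\inf_{\rho_\Gamma=\rho}\Tr(H_N^0\Gamma),\qquad
 \Ts(\rho)=\inf_{0\le\gamma\le1,\ \rho_\gamma=\rho}\Tr(-\Delta\gamma).
\]
Here $\Gamma$ is a mixed state of $N=m(\rho)$ particles, and $\gamma$ is a one-body density
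matrix, whose trace need not be an integer. Let $D(\rho)$ be the Hartree energy of
$\rho_\up+\rho_\dn$, and put
\[
 \Exc=F-\Ts-D,\qquad
 \TW(\rho)=\int\bigl(|\nabla\sqrt{\rho_\up}|^2+|\nabla\sqrt{\rho_\dn}|^2\bigr).
\]
The square roots of the components of $\rho\in\DD$ are Lipschitz, so $\TW$ is finite on
$\DD$. We use the following known facts, whose proofs are unaffected by resolving the spin.

\begin{enumerate}[label=\textup{(F\arabic*)}]
\item The functionals $F$, at each fixed $N$, and $\Ts$ are convex and lower
semicontinuous in $L^1$. The energy $E_N$ is finite and continuous on $X^*$, and
$E_N(v)=\inf_{m(\rho)=N}\{F(\rho)+\dua v\rho\}$ \cite{Lieb83,LLSreview}.
\item $\TW(\rho)\le\Ts(\rho)\le C\TW(\rho)+C\int|\rho|^{5/3}$. These are the
Hoffmann--Ostenhof inequality and \cite[Theorem~3]{LLS}.
\item Every $\sigma\in\DD_N$ is the density of a rank-$N$ projection of finite kinetic energy.
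One takes the spinors $(\sigma/N)^{1/2}e^{ik\vartheta(x_1)}$, $1\le k\le N$, with the phase
$\vartheta$ that makes them orthogonal \cite{Harriman,Lieb83}.
\item Let $0\le\gamma\le1$ have integer trace $N$ and eigenvalues $n_k$. There is a random
set $S$ of exactly $N$ indices with $\mathbb P(k\in S)=n_k$ and
$\mathbb P(k,l\in S)\le n_kn_l$ for $k\ne l$. Indeed, Lieb \cite{Lieb81} constructs an
$N$-particle state with one-body density matrix $\gamma$ whose two-body density matrix is at
most the Hartree--Fock one. The law of $S$ is the diagonal of this state in the Slater
determinants of eigenfunctions of $\gamma$.
\end{enumerate}

For an integrand $f$ as in Section~\ref{sec:abstract}, the Kohn--Sham functional and its
energy are
\[
 \Phi_f=\Ts+D+L_f,\qquad E_N^f(v)=\inf_{\rho\in\DD_N}\{\Phi_f(\rho)+\dua v\rho\}.
\]
Through $\Ts$, this is the formulation that permits fractional occupation numbers.

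\subsection{An exact meta-GGA}\label{sec:exact}

Besides (F1)--(F4), we need one property of the many-body problem. If a density contains
several separated, approximately known pieces, then its exchange--correlation energy is at
most about the sum of theirs. Nothing is assumed about the rest of the density.

\begin{proposition}[Separated pieces]\label{prop:cells}
Let $\sigma\in\DD_N$, $L$ and $\theta$ be as in Section~\ref{sec:recognition}, and let
$\eps>0$. For every sufficiently small $s$, one can choose a weak neighborhood $\OO$ of
$\bar\sigma$ in $H^2(B)$ so that the triples $(B,\OO,\Exc(\sigma)+\eps)$, called
\emph{cells}, have the following property.

Let $(B^i,\OO_i,e_i)$, $1\le i\le k$, be any $k\ge0$ cells, and let $g_i$ be isometries for
which the balls $g_i(B^i)$ are disjoint. If $\rho\in\DD$ has positive integer mass and
$\rho\circ g_i\in\OO_i$ for all $i$, then
\[
 \Exc(\rho)\le\sum_{i=1}^ke_i .
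\]
\end{proposition}

We apply Theorem~\ref{thm:recognition} successively to a dense sequence of densities, using
ever larger gradients. Proposition~\ref{prop:cells} ensures that the accumulated payments
never exceed what the exact functional allows.

\begin{theorem}[Exact semilocal functional]\label{thm:main}
There is $f\in C^\infty(\RR^7)$, with $f(0)=0$ and $f(j,\cdot)$ a strictly convex quadratic
polynomial for every $j$, such that the following hold for every $N\ge1$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\Phi_f\ge F$ on $\DD_N$.
\item For every $\rho$ of mass $N$ with $F(\rho)<\infty$, there are $\rho_k\in\DD_N$ with
$\rho_k\to\rho$ in $X$ and $\Phi_f(\rho_k)\to F(\rho)$.
\item $E_N^f(v)=E_N(v)$ for every $v\in X^*$.
\end{enumerate}
\end{theorem}

In particular, this one meta-GGA gives every ground-state Born--Oppenheimer surface exactly,
including that of stretched $\mathrm H_2^+$ and all van der Waals tails. It also gives all
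ionization energies and fundamental gaps as energy differences.

\begin{corollary}\label{cor:densities}
Suppose that $E_N(v)$ is an isolated eigenvalue of $H_N^v$ of finite multiplicity. Then every
minimizing sequence for $E_N^f(v)$ is relatively compact in $X$. The limit points of such
sequences are exactly the densities of mixed ground states of $H_N^v$.
\end{corollary}

\begin{remark}\label{rem:class}
Part (i), and hence (iii), remains true if $\DD_N$ is enlarged to all nonnegative
$\rho\in H^2\cap W^{1,\infty}$ of mass $N$ with $\TW(\rho)<\infty$. This class allows nuclear
cusps and exponential tails.
\end{remark}

\begin{remark}
Exactness is meant in the sense of \cite{KH}. We do not claim that the infimum is attained,
or that a self-consistent field iteration approaches it. The identity $L_f=\Exc$ on all of
$\DD_1$ is impossible for any $f$, since moving two disjoint bumps apart changes $\Exc=-D$ but
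not $L_f$. The construction uses the exact values of $\Exc$ on a countable set of densities. It
gives no growth bound on $f$ and does not impose the usual exact constraints, such as scaling
laws, spin symmetry or the uniform-gas limit. The theorem therefore describes what the meta-GGA
form can express, and is not a practical approximation.
\end{remark}

\subsection{Pointwise neural networks}

Finitely many steps of the construction give the following counterpart of
\cite[Proposition~3.5]{LO}.

\begin{corollary}\label{cor:network}
Let $\mathcal V\subset X^*$ be norm compact, let $N_0\ge1$, and let $\delta>0$. There is a finite
feed-forward network $\NN:\RR^7\to\RR$, with ReLU and squared ReLU activations and $\NN(0)=0$,
such that
\begin{align*}
 E_N^{\NN}(v)&\ge E_N(v)&&\text{for all }N\ge1,\ v\in X^*,\\
 E_N^{\NN}(v)&\le E_N(v)+\delta&&\text{for all }N\le N_0,\ v\in\mathcal V.
\end{align*}
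\end{corollary}

The minimization is unrestricted, and the number of inputs does not depend on $\mathcal V$,
$N_0$ or $\delta$. Unlike the networks of \cite{LO}, the resulting functional need not be convex.

\subsection{An error floor for generalized gradient approximations}

A GGA is a semilocal functional whose integrand does not depend on $\ell$.

\begin{theorem}\label{thm:gga}
There is $\eps_0>0$ with the following property. For every continuous $f:\RR^5\to\RR$ with
$f(0)=0$, there are $N\in\{1,2\}$ and a spin-independent potential $v\in C_c^\infty(\RR^3)$ with
$|v|\le1$ such that
\[
 |E_N^f(v)-E_N(v)|\ge\eps_0 .
\]
\end{theorem}

No sign, growth or scaling condition is imposed on $f$. The proof folds a density across a
plane, as in the symmetry arguments of Lopes \cite{Lopes} and Mari\c s \cite{Maris}. A GGA does
not see the fold, whereas the Laplacian does. We leave open whether the kinetic energy densities
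can replace the Laplacians in Theorem~\ref{thm:main}, and whether the total density can replace
the two spin densities.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs for Section~\ref{sec:rigid}}

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
Let $Z'$ be a small ball with closure in $Z$. On it, $A(j)=\tilde A(j_1,j_2)$, where
$\tilde A\in C^\infty(\RR^2;\RR^2)$ is a diffeomorphism near the projection of $\overline{Z'}$.
Put $(a,b)=\tilde A\circ\rho\in H^2_{\rm loc}$ and $S=\{j\rho\in Z'\}$. Then \eqref{eq:system} holds
almost everywhere on $S$. So far $S$ is only measurable. We first bound $\nabla^2\rho$ on $S$ by an
integrated form of Bochner's formula.

Take $\zeta\in C_c^\infty(Z')$ and $\psi\in C_c^\infty(\Omega)$, and put $u=\psi\,\zeta(j\rho)$. The
product of $\zeta(j\rho)$ with any smooth function of $(\rho,\nabla\rho)$ is a smooth, compactly
supported function of $(\rho,\nabla\rho)$. It therefore lies in $H^1_{\rm loc}$, and its gradient
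vanishes almost everywhere outside $S$. For $w\in H^2_{\rm loc}$ and a compactly supported $H^1$
vector field $\phi$, we have
\begin{equation}\label{eq:bochner}
 \int\nabla\phi:\nabla^2w=\int\operatorname{div}\phi\;\Delta w .
\end{equation}
Recall also that the gradient of a $W^{1,1}_{\rm loc}$ function vanishes almost everywhere on each of
its level sets.

Use \eqref{eq:bochner} with $w=a$ and $\phi=u\nabla a$. On $S$ we have $\nabla|\nabla a|^2=0$ and
$\Delta a=0$, so $\int u|\nabla^2a|^2=0$. Since $\zeta$ and $\psi$ are arbitrary, $\nabla^2a=0$ almost
everywhere on $S$.

Next let $\Pi=I-\nabla a\otimes\nabla a$ and $p=\Pi\nabla b\in W^{1,1}_{\rm loc}$. On $S$, the matrix
$\Pi$ is an orthogonal projection, $|p|=1$, and $\partial_ip=\Pi\,\partial_i\nabla b$. Hence, on $S$,
\[
 p\cdot\partial_i\nabla b=p\cdot\partial_ip=0,\qquad
 \partial_ip\cdot\partial_i\nabla b=|\partial_ip|^2 .
\]
Now \eqref{eq:bochner} with $w=b$ and $\phi=up$ gives
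\[
 \int u|\nabla p|^2=-\int b\operatorname{div}\phi=\int u\,p\cdot\nabla b=\int u .
\]
Thus $|\Pi\nabla^2b|=1$ almost everywhere on $S$. By symmetry, this bounds every component of
$\nabla^2b$ except $\nabla a\cdot(\nabla^2b)\nabla a$, and that one is bounded because
$\Delta b=-b$. By the chain rule, $\nabla^2\rho$ is essentially bounded on $S$.

It follows that $\zeta(j\rho)$ has a bounded gradient, and hence a continuous representative. On the
open set where this representative is nonzero, $\Delta a=0$ and $\Delta b=-b$. So $a$, $b$ and $\rho$
are smooth there. Let $O$ be the union of these open sets over all $Z'$ and $\zeta$. It agrees with
$\{j\rho\in Z\}$ up to a null set. The continuity of the functions $\zeta(j\rho)$ also shows that
\begin{equation}\label{eq:closed}
 x_k\in O,\quad x_k\to x\in\Omega,\quad j\rho(x_k)\to j\in Z
 \qquad\Longrightarrow\qquad x\in O .
\end{equation}

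On a small ball in $O$, the function $a$ is affine with unit gradient. After an isometry, $a=x_1$ and
$\partial_2b+i\partial_3b=e^{i\vartheta}$ for a smooth real $\vartheta$. Differentiating $\Delta b=-b$
gives $|\nabla\vartheta|=1$ and $\Delta\vartheta=0$. Hence
$|\nabla^2\vartheta|^2=\frac12\Delta|\nabla\vartheta|^2=0$, so $\vartheta$ is affine and nonconstant.
The identity $\partial_3\partial_2b=\partial_2\partial_3b$ reads
\[
 \partial_2\vartheta\,\cos\vartheta+\partial_3\vartheta\,\sin\vartheta=0,
\]
which forces $\partial_2\vartheta=\partial_3\vartheta=0$. After an orthogonal transformation of
$(x_2,x_3)$, we have $\vartheta=x_1$. Then $b-b_0$ depends only on $x_1$ and is a linear combination of
$\cos x_1$ and $\sin x_1$. A translation in $(x_2,x_3)$ removes it. Thus $(a,b)$ is locally $\pi$ composed
with an isometry, and \eqref{eq:position} proves (a).

For (b), let $K'$ be the set of points of $K$ near which $\rho\circ g=\rho^*$. It is relatively open, and
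$g(K')\subset O$. Let $y_k\in K'$ converge to $y$. By \eqref{eq:closed}, $gy\in O$ and
$j\rho(gy)=j\rho^*(y)$. On a small ball around $y$, the map $y_A(j(\rho\circ g))$ is an isometry. It is the
identity near $y_k$ for large $k$, and hence on the whole ball. Therefore
$A(j(\rho\circ g))=\pi=A(j\rho^*)$ near $y$. Near $j\rho^*(y)$, the chart is an injective function of
$(j_1,j_2)$, so $y\in K'$. Since $K$ is connected, $K'=K$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:recognition}}

\begin{proof}[Proof of Theorem~\ref{thm:recognition}]
On $B_{10L}$ we have $\bar\sigma=(1-s)\sigma+(c,c)$ with $c>0$. We may assume
$P>1+\sup|\nabla\bar\sigma|$. Put $p=2P$ and
\[
 Z_+=\{j:j_1,j_2>0,\ j_3+j_5>P^2\}.
\]
We add to $\bar\sigma$ a small rigid marker, where the payment is made, and a rigid wire attached to it.

\smallskip
\emph{Step 1: the marker.}
Let $t_0=-8L$ and $z=(t_0,0,0)$. Fix $\varphi\in C_c^\infty(B_1)$ with three properties:
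$\varphi=x_1-1$ on $B_{1/4}$; $\varphi(t,0,0)>-1$ for $t>0$; and the origin is the only point of the
$x_1$-axis where $\varphi=-1$ and $|\nabla\varphi|=1$. For the last one, let $\varphi(t,0,0)$ cross the value
$-1$ only once for $t<0$, with slope $-2$. Fix also $\psi\in C_c^\infty(B_2)$ equal to one on $B_1$. For
$0<r<1/4$, set
\[
 \rho_1=\bar\sigma+p\,\Bigl(r\,\varphi\bigl(\tfrac{x-z}r\bigr),\
 \psi\bigl(\tfrac{x-z}r\bigr)\,b_0(x)\Bigr).
\]
The perturbation is $O(r)$ uniformly and $O(r^{1/2})$ in $H^2$. Fix $r$ so small that its $H^2$ norm is at
most $\delta/2$ and both components of $\rho_1$ exceed $c/2$ on $B_{10L}$. On $B(z,r/4)$,
\[
 \rho_1=\Psi_0\circ\pi,\qquad\Psi_0(t,y)=\bigl(c-pr+p(t-t_0),\ c+py\bigr).
\]

The value $j^0=j\rho_1(z)=(c-pr,c,p^2,0,p^2)$ is attained only at $z$. Indeed, suppose $j\rho_1(x)=j^0$.
The size of the gradient gives $x\in B(z,2r)$, and the first component then gives $x\in B(z,r)$. The second
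and fifth components give $b_0(x)=\partial_1b_0(x)=0$, so $x$ lies on the $x_1$-axis. The choice of $\varphi$
now gives $x=z$.

Let $c_*$ be the smaller of $c$ and the minimum of $\rho_{1,\up}(t,0,0)$ over $t_0+r/16\le t\le t_0+2r$. Then
$c_*>c-pr$. Choose a ball $Z_0\subset Z_+$ centered at $j^0$ so small that
\begin{equation}\label{eq:Z0}
 (j\rho_1)^{-1}(\overline{Z_0})\subset B(z,r/16),\qquad\max_{\overline{Z_0}}j_1<c_* .
\end{equation}
On $Z_0$ we use the chart $A=\Psi_0^{-1}(j_1,j_2)$. Choose $r_1>0$ such that $V'=B(z,2r_1)$ satisfies
$j\rho_1(\overline{V'})\subset Z_0$, and put $V=B(z,r_1)$. Finally, choose $0\le\omega\in C_c^\infty(Z_0)$ with
\[
 y_A(\supp\omega)\subset V,\qquad\int\omega(j\rho_1)=1 .
\]
Since $y_A(j\rho_1(x))=x$ whenever $j\rho_1(x)\in Z_0$, the function $\omega(j\rho_1)$ vanishes outside $V$.

\smallskip
\emph{Step 2: choice of scales.}
Tile $\RR^3$ by unit cubes $Q$, and let $Q^*$ be the ball of radius $30L$ concentric with $Q$. If an isometric
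image $g(V)$ meets $Q$, then $g(B_{10L})\subset Q^*$. Let $n_0$ bound the overlap of the balls $Q^*$. Choose $M$
with $\sup\omega\le\delta M^2/n_0$. Then choose $0<\eta<c$ such that the following hold.
\begin{enumerate}[label=\textup{(\Alph*)}]
\item If $\norm\rho_{H^2(B)}\le M$ and $\sup_B|\rho-\bar\sigma|<\eta$, then $\rho\in\OO$.
\item If $g$ is an isometry with $g(B)\cap B\ne\varnothing$ and $\sup_B|\bar\sigma\circ g-\bar\sigma|\le2\eta$, then
$|gz-z|<r_1$.
\end{enumerate}
Property (A) holds for small $\eta$ because $\OO$ is a weak neighborhood. If (B) failed for all $\eta$, compactness
would give an isometry $g\ne\mathrm{id}$ with $g(B)\subset B_{6L}$ and $\sigma\circ g=\sigma$ on $B$. As $B$ contains
all the mass of $\sigma$, this equality would hold everywhere, contrary to asymmetry.

By the embedding $H^2\subset C^{1/2}$, there is $0<d<1/2$ such that $\bar\sigma$, and every function of norm at most
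$M$ in $H^2(B_{10L})$, changes by at most $\eta/4$ over distances at most $d$.

\smallskip
\emph{Step 3: the wire.}
Let $I=[t_0,8L]$ and $t_1=t_0+r/8$. Choose a smooth curve $q(t)=(t,q_2(t),q_3(t))$, $t\in I$, in $B_{9L}$ that
follows the $x_1$-axis for $t\le t_0+2r$ and passes within distance $d$ of every point of $B_{7L}$. Such a curve is
obtained by interpolating finitely many points with distinct first coordinates. All functions of $t$ are understood
to be defined on a slightly larger interval.

Let $\vartheta$ be smooth, with $\vartheta=0$ for $t\le t_1$ and $\vartheta'>0$ for $t>t_1$. For $e\in\RR^2$, put
\[
 \alpha(t)=\rho_1(q(t))+\vartheta(t)e .
\]
For $t\le t_1$ we have $\alpha'=(p,0)$. The values of $-(\rho_1\circ q)'/\vartheta'$ for $t>t_1$ form a null set in
$\RR^2$. Hence there are arbitrarily small $e$ for which $\alpha'$ never vanishes. Set
$\rho_2=\rho_1+\psi_1(x)\vartheta(x_1)e$, where $\psi_1\in C_c^\infty(B_{9L})$ equals one near the curve. Then
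$\rho_2\circ q=\alpha$.

Choose a smooth function $\mu>P|\alpha'|$ that equals $p^2$ for $t\le t_1$ and is strictly increasing for $t\ge t_1$.
With $(u_1,u_2)^\perp=(-u_2,u_1)$, define
\[
 \nu=\frac{\mu\,(\alpha')^\perp}{|\alpha'|^2},\qquad
 \Psi(t,y)=\alpha(t)+\bigl(y-b_0(q(t))\bigr)\nu(t),\qquad U=\Psi\circ\pi .
\]
Then $\Psi=\Psi_0$ for $t\le t_1$, and $\det D\Psi=\mu(t)$ at $\pi(q(t))$.

Let $\mathsf j(t)=jU(q(t))$ and $\Sigma=\mathsf j(I)$. On the curve, $|\nabla U|\ge|\nu|>P$, so $\Sigma\subset Z_+$.
The Gram matrix of $\nabla\pi$ has determinant one, so that of $\nabla U$ at $q(t)$ has determinant $\mu(t)^2$. As
$\alpha$ is injective for $t\le t_1$, the map $\mathsf j$ is injective.

Near $\mathsf j(t)$, define $A$ as the local inverse of $\Psi$ at $\pi(q(t))$, applied to $(j_1,j_2)$. By injectivity
and compactness, nearby points of $\Sigma$ have nearby parameters. These local definitions therefore agree and give a
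chart on a neighborhood $Z_1\subset Z_+$ of $\Sigma$. By \eqref{eq:Z0}, and for small $e$, we have
$\mathsf j(t)\notin\overline{Z_0}$ when $t\ge t_0+r/16$. After shrinking $Z_1$, the two charts thus agree on
$Z_0\cap Z_1$. On a neighborhood of $q(I)$,
\begin{equation}\label{eq:U}
 A(jU)=\pi,\qquad y_A(jU(x))=x .
\end{equation}

We now insert $U$ into $\rho_2$. Let $\varrho(x)=|x-q(x_1)|$. Near the curve, $|U-\rho_2|\le C\varrho$, and $U=\rho_2$
for $x_1\le t_1$. Let $\psi_\eps$ be a logarithmic cutoff, equal to one for $\varrho\le\eps^2$ and zero for
$\varrho\ge\eps$, with
\[
 |\nabla^k\psi_\eps|\le\frac{C}{\varrho^{k}\,|\log\eps|},\qquad k=1,2 .
\]
Let $\lambda$ be a fixed cutoff equal to one near $I$ and supported in the slightly larger interval. Put
\[
 \rho_3=\rho_2+\lambda(x_1)\,\psi_\eps\,(U-\rho_2).
\]
Integrating in polar coordinates around the curve gives
\[
 \norm{\rho_3-\rho_2}_{H^2}^2\le C\eps^2+\frac C{|\log\eps|^2}\int_{\eps^2}^\eps\frac{d\varrho}\varrho
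 \longrightarrow0\qquad(\eps\to0).
\]

\smallskip
\emph{Step 4: removal of accidental coincidences.}
Let $Y$ be the union of $\overline{B(z,r/10)}$ and a closed neighborhood of $q(I)$. Take the latter so thin that
\eqref{eq:U} holds on it and $\rho_3=U$ near $Y$. If $x\in Y$ and $jU(x)=\mathsf j(t)$, then $x=q(t)$. Near the curve
this follows from \eqref{eq:U}. In the ball, the Gram determinant is $p^4$, so $t\le t_1$, and \eqref{eq:position}
applies with the chart $\Psi_0^{-1}$.

Choose a smooth $\psi_2\ge0$ with $\{\psi_2>0\}=B_{9L}\setminus Y$. Put $\rho_4=\rho_3+\psi_2\,l$, where $l$ belongs to
the eight-dimensional space of affine maps $\RR^3\to\RR^2$. Suppose that $\psi_2(x)>0$ and $j\rho_4(x)=\mathsf j(t)$.
Then
\[
 \rho_4(x)=\alpha(t),\qquad\nabla\rho_4(x)=\nabla U(q(t))\,R\quad\text{for some }R\in O(3).
\]
These equations determine $l$ as a smooth function of the seven parameters $(x,t,R)$. For almost every $l$ they
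therefore have no solution. Choose such an $l$, as small as we like. Obtain $\rho^*$ from $\rho_4$ by adding the multiple
of a fixed bump in $B_{10L}\setminus\overline{B_{9L}}$ that restores the mass $N$.

Take first $e$, then $\eps$, then $l$ sufficiently small. Then $\rho^*\in\DD_N$,
$\norm{\rho^*-\bar\sigma}_{H^2}\le\delta$, and
\begin{equation}\label{eq:pinned}
 |\rho^*(q(t))-\bar\sigma(q(t))|\le\eta/4\qquad(t\ge t_0+2r).
\end{equation}
Moreover,
\begin{equation}\label{eq:preimages}
 (j\rho^*)^{-1}(\Sigma)=q(I),\qquad(j\rho^*)^{-1}(\overline{Z_0})\subset B(z,r/16).
\end{equation}
The first statement has been checked in $B_{9L}$, and outside $B_{9L}$ we have $|\nabla\rho^*|\le P$. For the second,
consider the part of the $\eps$-tube where $x_1\ge t_1$. There $\rho^*_\up$ is at least $c_*$ up to an arbitrarily small
error. Everywhere else $\rho^*$ is $C^1$-close to $\rho_1$. In both cases \eqref{eq:Z0} applies.

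By \eqref{eq:preimages} and compactness, we can shrink $Z_1$ so that $(j\rho^*)^{-1}(Z_1)$ lies in the thin neighborhood of
$q(I)$ used above. Put $Z=Z_0\cup Z_1$. Then $A(j\rho^*)=\pi$ on the open set $(j\rho^*)^{-1}(Z)$. This set contains the
compact connected set $K=\overline{V'}\cup q(I)$. Choose $0\le w\in C_c^\infty(Z)$, positive on
$j\rho^*(K)\cup\supp\omega$, and put $W=wR_A$. Since $\rho^*=\rho_1$ on $B(z,r/16)$,
\begin{equation}\label{eq:payment}
 W(J\rho^*)=0,\qquad\int_{\RR^3}\omega(j\rho^*)=\int_V\omega(j\rho^*)=1 .
\end{equation}

\smallskip
\emph{Step 5: counting.}
Call an isometry $g$ a \emph{match} for $\rho\in\DD$ if
\[
 \norm{\rho\circ g}_{H^2(B)}\le M,\qquad\sup_{B_{7L}}|\rho\circ g-\bar\sigma|<\eta,\qquad
 \int_{g(V')}\omega(j\rho)<1+\delta .
\]
By (A), a match satisfies $\rho\circ g\in\OO$. Let $G(\rho)$ be the union of the balls $g(V)$ over all matches.

If $g$ and $g'$ are matches and $g(B)$ meets $g'(B)$, then (B) applies to $g^{-1}g'$ and gives $g'(V)\subset g(V')$.
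Choose a maximal family of matches $g_1,\dots,g_k$ with disjoint balls $g_i(B)$. It is finite, because these balls lie in
$\supp\rho$. Then $G(\rho)\subset\bigcup_ig_i(V')$, and
\begin{equation}\label{eq:count}
 \int_{G(\rho)}\omega(j\rho)\le(1+\delta)k .
\end{equation}

We claim that for each $\kappa'>0$ there is $\kappa>0$ such that, for all $\rho\in\DD$ and all $Q$,
\begin{equation}\label{eq:claim}
 \norm\rho_{H^2(Q^*)}\le M,\quad\int_{Q^*}W(J\rho)\le\kappa
 \qquad\Longrightarrow\qquad\int_{Q\setminus G(\rho)}\omega(j\rho)\le\kappa' .
\end{equation}
Suppose not. After translations, there are a fixed cube $Q$ and counterexamples $\rho^{(n)}$ with $\kappa=1/n$ that
converge weakly in $H^2(Q^*)$ to some $\rho$. Lower semicontinuity gives $W(J\rho)=0$ almost everywhere. Thus
Proposition~\ref{prop:rigid} applies on $Q^*$, with the chart restricted to $\{w>0\}$.

Let $x\in O\cap Q$ satisfy $\omega(j\rho(x))>0$. Near $x$ we have $y_A(j\rho)=g^{-1}$ for an isometry $g$, and
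$g^{-1}x\in V$. Near $g^{-1}x$, therefore, $\rho\circ g=\Psi_0\circ\pi=\rho^*$. Part (b) of the proposition gives
$\rho\circ g=\rho^*$ on all of $K$. By \eqref{eq:pinned}, \eqref{eq:payment} and the choice of $d$,
\[
 \sup_{B_{7L}}|\rho\circ g-\bar\sigma|\le\tfrac34\eta,\qquad\int_{g(V')}\omega(j\rho)=1 .
\]
Now $\rho^{(n)}\to\rho$ uniformly, and $\omega(j\rho^{(n)})\to\omega(j\rho)$ in $L^1(Q^*)$. So $g$ is a match for
$\rho^{(n)}$, and $x\in G(\rho^{(n)})$, for all large $n$. Dominated convergence gives
$\int_{Q\setminus G(\rho^{(n)})}\omega(j\rho^{(n)})\to0$. This contradiction proves \eqref{eq:claim}.

If $\omega(j\rho)$ does not vanish on $Q$, then $\sup_Q\rho_\up\ge\min_{\supp\omega}j_1>0$. By the Sobolev inequality,
$\norm\rho_{H^2(Q^*)}^2\ge c_1$ for a constant $c_1>0$. Take $\kappa'=\delta c_1/n_0$. Considering separately whether the
hypotheses of \eqref{eq:claim} hold or which of them fails, we obtain for every $Q$
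\[
 \int_{Q\setminus G(\rho)}\omega(j\rho)\le\frac\delta{n_0}\norm\rho_{H^2(Q^*)}^2
 +\frac{\sup\omega}\kappa\int_{Q^*}W(J\rho).
\]
Sum over $Q$ and add \eqref{eq:count}. With $C_1=n_0\kappa^{-1}\sup\omega$, this gives
\[
 \int\omega(j\rho)\le(1+\delta)k+\delta\norm\rho_{H^2}^2+C_1\int W(J\rho).
\]
The correction $h=(C_1W-\omega)/(1+\delta)$ therefore satisfies (b). It satisfies (a) by \eqref{eq:payment}.
\end{proof}

\subsection{Proofs for Section~\ref{sec:dft}}

For each $L$ we fix smooth functions $\chi,\xi\ge0$ with $\chi^2+\xi^2=1$, $\chi=1$ on $B_L$, and $\supp\chi\subset B$.

\begin{proof}[Proof of Proposition~\ref{prop:cells}]
Constants $C$ may depend on $\sigma$, $L$ and $\theta$, but not on $s$. For $\rho\in H^2(B)$, put
\[
 \lambda=\frac{m(\chi^2\rho)}N,\qquad\beta=\frac{\rho-(1-s)\lambda\sigma}s .
\]
Then
\begin{equation}\label{eq:split}
 \chi^2\rho=(1-s)\lambda\sigma+s\chi^2\beta,\qquad m(\lambda\sigma)=m(\chi^2\beta)=m(\chi^2\rho).
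\end{equation}
At $\rho=\bar\sigma$ we have $\lambda=1-s\kappa$ and $\beta=\theta+(1-s)\kappa\sigma$, where
$\kappa=m(\xi^2\theta)/N\in(0,1)$. Let $\OO$ be defined by
\begin{gather}
 1-s<\lambda<1,\qquad C^{-1}\le\beta_\up,\beta_\dn\le C\ \text{ on }B,\qquad\norm\beta_{H^1(B)}\le C,\label{eq:O1}\\
 \Ts(\chi^2\rho)-\int(\rho_\up+\rho_\dn)\bigl(|\nabla\chi|^2+|\nabla\xi|^2\bigr)\ge\Ts(\sigma)-\eps/2 .\label{eq:O2}
\end{gather}
For small $s$, this is a weak neighborhood of $\bar\sigma$. For \eqref{eq:O2} we use the lower semicontinuity of $\Ts$ at
$\sigma$, and that $\bar\sigma=O(s)$ outside $B_L$.

Apply (F2) to $\beta$ times the square of a cutoff that equals one on $\supp\chi$ and is supported in $B$. This gives
$0\le\gamma'\le1$ such that $\chi\gamma'\chi$ has density $\chi^2\beta$ and kinetic energy at most $C$. Let $\mathsf P$ be
the projection that (F3) assigns to $\sigma$. Let $\Gamma$ be an $N$-particle state with density $\sigma$ and energy at most
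$F(\sigma)+s$.

Now let $\rho$ and the cells be as in the statement. An index $i$ marks the objects of the $i$th cell, transported by $g_i$.
Put $\xi_0=\prod_i\xi_i$, and let $0\le\gamma\le1$ have density $\rho$ and finite kinetic energy. The IMS formula and
\eqref{eq:O2} give
\begin{equation}\label{eq:ims}
 T_0:=\Tr(-\Delta\,\xi_0\gamma\xi_0)\le\Tr(-\Delta\gamma)-\sum_i\bigl(\Ts(\sigma_i)-\eps_i/2\bigr).
\end{equation}
For $I\subset\{1,\dots,k\}$, define
\[
 \gamma_I=\xi_0\gamma\xi_0+\sum_{i\notin I}\chi_i\gamma_i'\chi_i+\sum_{i\in I}\lambda_i\mathsf P_i,
\]
and let $\rho_I$ be its density. The first two terms together are at most one, and they vanish on functions supported in
$g_i(B_{L_i})$ for $i\in I$. Hence $0\le\gamma_I\le1$. By \eqref{eq:split}, its trace is the integer $m(\rho)$.

Choose eigenfunctions of $\gamma_I$ that include, for each $i\in I$, the $N_i$ orbitals of $\mathsf P_i$. Call these orbitals
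the $i$th block. All other eigenfunctions with nonzero eigenvalue vanish on $g_i(B_{L_i})$. Draw $S$ as in (F4) and form the
corresponding Slater determinant. Whenever $S$ contains the whole $i$th block, replace that factor of the determinant by
$\Gamma_i$. The supports are separated, so this replacement changes neither the density nor the interaction of the block with
the other electrons. The average over $S$ is a state of $m(\rho)$ particles with density $\rho_I$.

We estimate its energy. Orbitals outside the blocks contribute a kinetic energy of at most $T_0+\sum_{i\notin I}C_i$. For pairs
of orbitals that do not belong to a common block, we drop the nonpositive exchange term and use (F4). Their contribution is at
most $D(\rho_I)-\sum_{i\in I}\lambda_i^2D(\sigma_i)$. The $i$th block is incomplete with probability at most
$N_i(1-\lambda_i)\le N_is_i$, so its mean internal energy is at most $F(\sigma_i)+C_is_i$. Thus
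\[
 F(\rho_I)\le T_0+D(\rho_I)+\sum_{i\in I}\bigl(F(\sigma_i)-D(\sigma_i)+C_is_i\bigr)+\sum_{i\notin I}C_i .
\]

Finally, put each $i$ in $I$ independently with probability $1-s_i$. By \eqref{eq:split}, $\mathbb E\rho_I=\rho$. By independence,
\[
 \mathbb ED(\rho_I)=D(\rho)+\sum_is_i(1-s_i)D(\lambda_i\sigma_i-\chi_i^2\beta_i)\le D(\rho)+\sum_iC_is_i .
\]
Use the convexity of $F$ and \eqref{eq:ims}, and minimize over $\gamma$. This yields
\[
 \Exc(\rho)\le\sum_i\bigl(\Exc(\sigma_i)+\eps_i/2+C_is_i\bigr).
\]
Each $C_i$ depends only on $\sigma_i$, $L_i$ and $\theta_i$. It therefore suffices to require $Cs\le\eps/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: a dense sequence.}
Let $\rho$ have mass $N$ and $F(\rho)<\infty$. Approximate an almost optimal state by finite mixtures of smooth, compactly
supported wave functions. This gives densities $\sigma\in\DD_N$ tending to $\rho$ in $X$, with $\limsup F(\sigma)\le F(\rho)$.

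We may take them asymmetric. Indeed, mix $\sigma$ with a small multiple of a density in $\DD_N$ that is positive exactly on four
balls. Choose these far from each other and from $\supp\sigma$, with affinely independent centers and with distinct radii larger
than the diameter of $\supp\sigma$. A symmetry of the mixture permutes the components of its positivity set. It thus fixes the
four centers and is the identity. Convexity preserves the bound on $\limsup F(\sigma)$.

Since $X\times\RR$ is separable, there is a single sequence of asymmetric $\sigma_n\in\bigcup_N\DD_N$ with the following property.
For each $N$ and $\rho$ as above, a subsequence lies in $\DD_N$, converges to $\rho$ in $X$, and has
$\limsup F(\sigma_n)\le F(\rho)$.

\smallskip
\emph{Step 2: the induction hypothesis.}
We construct cells $(B^n,\OO_n,e_n)$, corrections $h_n$, and $f_n=f_0+h_1+\dots+h_n$. We allow the neighborhood of a cell to be
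shrunk, which preserves Proposition~\ref{prop:cells}. We always require $\rho_\up$ to have a uniform positive lower bound on $B^n$
for $\rho\in\OO_n$.

For $\rho\in\DD$, let $G_n(\rho)$ be the minimum of $\sum_ie_{n_i}$ over all finite families with $n_i\le n$, disjoint balls
$g_i(B^{n_i})$, and $\rho\circ g_i\in\OO_{n_i}$. The empty family is allowed. The minimum exists because all the balls lie in
$\supp\rho$. We maintain, for some $\kappa_n\in(0,1]$,
\begin{equation}\label{eq:induction}
 L_{f_n}(\rho)\ge G_n(\rho)+\kappa_nL_{f_0}(\rho)\qquad\text{for all }\rho\in\DD .
\end{equation}
The mass of $\rho$ is arbitrary here. For $n=0$, this holds with $G_0=0$ and $\kappa_0=1$.

\smallskip
\emph{Step 3: each copy of $\sigma_n$ carries a surplus.}
Assume \eqref{eq:induction} for $n-1$. Write $\sigma=\sigma_n$ and $\eps=1/n$, and fix $L$ and $\theta$. Choose
$0<\kappa<\kappa_{n-1}$ with $\kappa L_{f_0}(\sigma)\le\eps$. The integrand $f'=f_{n-1}-\kappa f_0$ is tame, and
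$L_{f'}\ge G_{n-1}$. Choose $c>0$ such that $f_{n-1}=f_0$ where $j_1<c$, and such that $\rho_\up\ge c$ on $B^m$ for all
$\rho\in\OO_m$ and $m<n$.

For $\rho\in H^2(B)$, put
\[
 \Lambda(\rho)=\int_B\bigl[f'(J\rho)-f'(J(\xi\rho))\bigr].
\]
Take $s$ so small that $\bar\sigma_\up<c/2$ outside $B_L$. Then $\Lambda$ is sequentially weakly lower semicontinuous at
$\bar\sigma$. Indeed, on $B_L$ its integrand is $f'(J\rho)$. On $B\setminus B_L$, for $\rho$ uniformly close to $\bar\sigma$, it
is $(1-\kappa)(1-\xi^2)|\Delta\rho|^2$ plus terms with weakly continuous integrals. Also, $\Lambda(\bar\sigma)\to L_{f'}(\sigma)$ as
$s\to0$.

For small $s$, Proposition~\ref{prop:cells} provides a cell $(B,\OO_n,e_n)$ with $e_n=\Exc(\sigma)+\eps$. We shrink $\OO_n$ so that
its elements also satisfy
\[
 \Lambda(\rho)\ge L_{f_{n-1}}(\sigma)-2\eps,\qquad\rho_\up<c\ \text{ on }B\setminus B_L .
\]
Set
\[
 S=\max\{0,\ L_{f_{n-1}}(\sigma)-\Exc(\sigma)-3\eps\}.
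\]
We claim that, if $\rho\in\DD$ and $\rho\circ g_i\in\OO_n$ for $k$ disjoint balls $g_i(B)$, then
\begin{equation}\label{eq:surplus}
 L_{f'}(\rho)\ge G_n(\rho)+kS .
\end{equation}
For $S=0$ this follows from $G_n\le G_{n-1}$. Otherwise let $\rho'=\rho\prod_i\xi\circ g_i^{-1}\in\DD$. Then
\[
 L_{f'}(\rho)=L_{f'}(\rho')+\sum_i\Lambda(\rho\circ g_i)\ge G_{n-1}(\rho')+k(e_n+S).
\]
On each $g_i(B)$ we have $\rho'_\up<c$. The balls of an optimal family for $G_{n-1}(\rho')$ are therefore disjoint from the $g_i(B)$,
and $\rho'=\rho$ on them. Adding the $k$ new balls to this family gives $G_n(\rho)\le G_{n-1}(\rho')+ke_n$. This proves
\eqref{eq:surplus}.

\smallskip
\emph{Step 4: removal of the surplus.}
Apply Theorem~\ref{thm:recognition} with $\OO_n$ and with a number $P\ge n$ that exceeds $\sup|\nabla\rho_m^*|$ for all $m<n$. It gives
$h$ and $\rho_n^*$. Put $h_n=Sh$. If $4S\delta\le\kappa$, part (b) of that theorem and \eqref{eq:surplus} give
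\[
 L_{f_n}(\rho)=L_{f'}(\rho)+\kappa L_{f_0}(\rho)+SL_h(\rho)\ge G_n(\rho)+\tfrac\kappa2L_{f_0}(\rho).
\]
This is \eqref{eq:induction} for $n$.

Taking first $s$ and then $\delta$ small, we may also assume $S\delta\le\eps$, $\norm{\rho_n^*-\sigma}_X\le\eps$, and
\[
 L_{f_{n-1}}(\rho_n^*)\le L_{f_{n-1}}(\sigma)+\eps,\qquad(\Ts+D)(\rho_n^*)\le(\Ts+D)(\sigma)+\eps .
\]
For the kinetic energy, write $\rho_n^*=(1-s)\sigma+s\theta^*$. When $\delta/s$ is small, $\theta^*$ is $H^2$-close to $\theta$ and differs
from it only on $B_{10L}$, where $\theta$ is a positive constant. By (F2), $\Ts(\theta^*)$ is then bounded independently of $s$, and
convexity applies. Part (a) of Theorem~\ref{thm:recognition} now gives
\[
 L_{f_n}(\rho_n^*)\le L_{f_{n-1}}(\sigma)+\eps-S+S\delta\le\Exc(\sigma)+5\eps .
\]
Consequently,
\begin{equation}\label{eq:recovery}
 \Phi_{f_n}(\rho_n^*)\le F(\sigma_n)+6/n,\qquad\norm{\rho_n^*-\sigma_n}_X\le1/n .
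\end{equation}

\smallskip
\emph{Step 5: conclusion.}
The sum $f=f_0+\sum_nh_n$ is locally finite, because $h_n$ vanishes where $j_3+j_5\le n^2$. So $f$ is smooth and has the stated form.
For $\rho\in\DD_N$ and all large $n$, \eqref{eq:induction} and Proposition~\ref{prop:cells} give
\[
 L_f(\rho)=L_{f_n}(\rho)\ge G_n(\rho)\ge\Exc(\rho).
\]
This is (i). By the choice of $P$, later corrections vanish on $\rho_n^*$, so $\Phi_f(\rho_n^*)=\Phi_{f_n}(\rho_n^*)$. Step~1 and
\eqref{eq:recovery} give a sequence as in (ii) with $\limsup\Phi_f(\rho_k)\le F(\rho)$. The matching lower bound follows from (i) and (F1).
Part (iii) follows from (i), (ii) and (F1).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:densities}]
Let $(\rho_k)$ be minimizing. By Theorem~\ref{thm:main}, there are states $\Gamma_k$ with densities $\rho_k$ and
$\Tr(H_N^v\Gamma_k)\to E_N(v)$. Let $\Pi$ be the ground-state projection. By the spectral gap, the trace and the kinetic energy of
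$\Pi^\perp\Gamma_k\Pi^\perp$ tend to zero. Its density thus tends to zero in $X$, by the Hoffmann--Ostenhof and Sobolev inequalities. The
densities of the cross terms tend to zero by the Cauchy--Schwarz inequality. The operators $\Pi\Gamma_k\Pi$ lie in a finite-dimensional space,
and their limit points are mixed ground states. Conversely, Theorem~\ref{thm:main}(ii) gives a minimizing sequence converging to any prescribed
ground-state density.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:class}]
Multiply $\rho$ by the square of a cutoff at a large radius, mollify, and restore the lost mass by a small multiple of a distant bump. This
gives $\rho_k\in\DD_N$ converging to $\rho$ in $X\cap H^2$, with uniformly bounded gradients. Localization and convexity give
$\limsup\Ts(\rho_k)\le\Ts(\rho)$. Only finitely many corrections are active along the sequence, and only on a fixed bounded set. Hence
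$L_f(\rho_k)\to L_f(\rho)$, and (F1) gives $F(\rho)\le\Phi_f(\rho)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:network}]
We begin with the covering argument of \cite{LO}. By the continuity of $E_N$ and the compactness of $\mathcal V$, there is $n$ with the following
property. For all $N\le N_0$ and $v\in\mathcal V$, some $\rho_m^*\in\DD_N$ with $m\le n$ satisfies
\[
 \Phi_{f_n}(\rho_m^*)+\dua v{\rho_m^*}\le E_N(v)+\delta/2 .
\]
By \eqref{eq:induction} and Proposition~\ref{prop:cells}, $\Phi_{f_n}\ge F$ on every $\DD_N$. Let $R\ge1$ bound the Laplacians of
$\rho_1^*,\dots,\rho_n^*$. These densities have compact supports. It therefore suffices to find, for any $\delta'>0$, a network with
$\NN(0)=0$, $\NN\ge f_n$ on $\RR^7$, and $\NN\le f_n+\delta'$ where $|\ell|_\infty\le R$.

The correction $H=f_n-f_0$ vanishes unless $j$ lies in a compact set not containing zero, and $|H|\le C(1+|\ell|^2)$. Choose a compactly supported,
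continuous, piecewise affine $u$, vanishing near zero, with $H\le u\le H+\delta'$ where $|\ell|_\infty\le2R$. It is a finite ReLU network
\cite{ABMM}. For large $C'$,
\[
 \NN=f_0+u+C'\sum_{i=1,2}\sum_\pm\operatorname{ReLU}(\pm\ell_i-R)^2
\]
has the required properties. The term $f_0$ is itself a sum of squared ReLU units.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gga}]
Fix a radial $V\in C_c^\infty$ with $|V|\le1/2$ such that $-\Delta+V$ has a ground state $\varphi>0$ with eigenvalue $e<0$. For large $R$, put
$x_\pm=\pm(R/2,0,0)$ and $l=R^{2/3}$. Let $\psi$ be the normalization of
\[
 \varphi(\cdot-x_-)+\sqrt3\,\varphi(\cdot-x_+),
\]
and set $v=e+\Delta\psi/\psi$. Then $v\in C_c^\infty$ is supported in the two wells, and its uniform distance from $V(\cdot-x_-)+V(\cdot-x_+)$ is
exponentially small in $R$. Since $\psi>0$, it is the nondegenerate ground state of $-\Delta+v$, with eigenvalue $e$.

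Suppose that the error of $f$ is less than $\eps$ for $N=1,2$ and all potentials in the statement. We derive a contradiction for a fixed large $R$
and $\eps\le\eps(R)$. All error terms below are uniform in $f$.

\smallskip
\emph{Step 1: a density with unequal charges.}
Choose $\rho\in\DD_1$ with $\Phi_f(\rho)+\dua v\rho\le e+2\eps$. Let $0\le u_\pm\le1$ be smooth, equal to one on $B(x_\pm,l/2)$, and supported in
$B(x_\pm,l)$. For small $|t|$, using $\rho$ as a trial density gives
\[
 t\dua{u_\pm}\rho\ge E_1(v+tu_\pm)-e-3\eps .
\]
The function $t\mapsto E_1(v+tu_\pm)$ has derivative $\int u_\pm\psi^2$ at zero. Using both signs of $t$, we get
$|\dua{u_\pm}\rho-\int u_\pm\psi^2|\le R^{-2}$ for $\eps\le\eps(R)$. So $\rho$ has masses $\frac14+O(R^{-2})$ in $B(x_-,l)$ and $\frac34+O(R^{-2})$ in
$B(x_+,l)$. Its total density $n'$ outside these balls has mass $O(R^{-2})$. Averaging over $a\in[-1,1]$, we find $a$ with
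\begin{equation}\label{eq:plane}
 \int n'(x)\,|x_1-a|^{-1/2}\,dx=O(R^{-2}).
\end{equation}

\smallskip
\emph{Step 2: folding.}
Let $x\mapsto\bar x$ be the reflection in the plane $x_1=a$. Let $\rho^\pm$ and $v^\pm$ be the even extensions of $\rho$ and $v$ from the half-spaces
$\pm(x_1-a)>0$. The masses of $\rho^\pm$ add up to two. Since $f$ depends only on $j$,
\[
 L_f(\rho^-)+L_f(\rho^+)=2L_f(\rho).
\]
The same identity holds for $\TW$ and for the potential energies.

Take a smooth partition $\chi_1^2+\chi_2^2=1$ with $\chi_1=0$ for $x_1\ge a+1$ and $\chi_2=0$ for $x_1\le a-1$. In each spin channel, use
$\gamma=\sum_i|\chi_i\sqrt{\rho^\pm}\rangle\langle\chi_i\sqrt{\rho^\pm}|$. By the Cauchy--Schwarz inequality, $\gamma\le1$, because $\rho^\pm$ has mass
less than one on the support of each $\chi_i$. Hence $\Ts(\rho^\pm)\le\TW(\rho^\pm)+O(R^{-2})$, whereas $\Ts(\rho)\ge\TW(\rho)$.

Let $\nu$ be the difference of the total densities of $\rho^+$ and $\rho^-$, restricted to $x_1>a$. Then
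\[
 D(\rho^-)+D(\rho^+)-2D(\rho)=\iint\frac{\nu(x)\nu(y)}{|x-\bar y|}\,dx\,dy
 =\frac{(\frac34-\frac14)^2}R+O(R^{-4/3}).
\]
For the parts of $\nu$ that come from the two balls, we used $|x-\bar y|=R+O(l)$. For the other terms, we used \eqref{eq:plane} and
$|x-\bar y|\ge2\sqrt{(x_1-a)(y_1-a)}$.

Let $0\le u\le1$ be a smooth, compactly supported function equal to one on $B_{2R}$. Translate $\rho^-$ and $v^-$ by a vector $y$ so large that the two
systems are disjoint and their Hartree interaction is at most $R^{-2}$. Put
\[
 \tilde v=v^-(\cdot-y)+v^+-u/R .
\]
This potential is smooth and $|\tilde v|\le1$. Use mollifications of $\rho^-(\cdot-y)+\rho^+$ as trial densities. Mollification does not increase $\Ts$, and
the other terms converge, $L_f$ by dominated convergence. Since $\dua u{\rho^+}\ge\frac32-O(R^{-2})$,
\begin{equation}\label{eq:ggaupper}
 E_2^f(\tilde v)\le2e+\frac1{4R}-\frac3{2R}+4\eps+O(R^{-4/3}).
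\end{equation}

\smallskip
\emph{Step 3: the exact energy.}
Localize each electron to one of the four balls of radius $l$ around the wells, or to the exterior of the concentric balls of radius $l/2$. The IMS error is
$O(R^{-4/3})$. Up to exponentially small errors, the one-body energy is at least $e$ near a well of $v^-$, at least $e-1/R$ near a well of $v^+$, and at least
$-1/R>e$ in the exterior. If both electrons are near wells of $v^+$, their repulsion is at least $1/(R+2l+2)$. Therefore
\[
 E_2(\tilde v)\ge2e-\frac1R-O(R^{-4/3}).
\]
Together with \eqref{eq:ggaupper}, this gives
\[
 E_2(\tilde v)-E_2^f(\tilde v)\ge\frac1{4R}-4\eps-O(R^{-4/3}).
\]
For a fixed large $R$ and sufficiently small $\eps$, the right side exceeds $\eps$. This is the desired contradiction.
\end{proof}

\end{document}
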